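# Hardness of Approximating Two-State Spin Systems on Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partition functions of two-state spin systems of maximum degree $d$ admit an FPTAS when every coupling has absolute value at most $J$ and $(d-1)\tanh J<1$. We determine, up to a constant factor, how much this condition can be relaxed on $d$-regular graphs whose nontrivial eigenvalues have absolute value at most $\lambda$. We assume that $\lambda\ge(2+\eta)\sqrt d$ for a fixed $\eta>0$ and that $d$ is large. Couplings may differ from edge to edge and may vanish. Unless NP = RP, approximation is intractable for $J\ge C(\eta)/\sqrt{d\lambda}$, while an FPRAS exists for $J<1/(2\sqrt{d\lambda})$. For $\lambda=(2+\eta)\sqrt d$ the threshold therefore has order $d^{-3/4}$. The hard instances come from a signing of Morgenstern's expanders by the Weil representation.

*Keywords:* Ising model; Partition function; Expander; Inapproximability; Weil representation

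## 1. Introduction

A two-state spin system places a binary variable on each vertex of a graph and an interaction on each edge. The main example is the Ising model. If the interactions vary in sign and size, the class also contains spin glasses and all positive binary pairwise graphical models.

The basic computational task is to approximate the partition function. Jerrum and Sinclair [13] did this for ferromagnets in a uniform field. Using Weitz's self-avoiding tree [24], Zhang, Liang and Bai [25] obtained an FPTAS for arbitrary signs and fields when $(d-1)\tanh J<1$. Here $d$ bounds the degrees and $J$ bounds the couplings. Sly and Sun [22] and Galanis, Štefankovič and Vigoda [10] showed that the uniform antiferromagnet is already hard when $(d-1)\tanh J>1$. On general graphs, then, the freedom to choose each coupling separately costs nothing.

Much more is possible on expanders when that freedom is removed. Let $\lambda$ bound the nontrivial eigenvalues of the graph. Koehler, Lee and Risteski [14] handle uniform couplings of order $1/\lambda$ with arbitrary fields, which is order $d^{-1/2}$ on the best expanders. The same scale appears in the work of Liu, Mohanty, Rajaraman and Wu [15] on random signs on random graphs, and of Bencs, Huang, Lee, Liu and Regts [5] on the antiferromagnet. In the other direction, padding a hard instance of degree of order $\lambda$ with non-interacting edges gives hardness at order $1/\lambda$. The spectral hardness results of [9, 11] constrain the interaction matrix and do not ask the graph to expand.

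This leaves the range from $1/d$ to $1/\lambda$ for the theorem of [25] on expanders. We show that the answer is the geometric mean. For large $d$ and $\lambda\ge(2+\eta)\sqrt d$, approximation is NP-hard under randomized reductions at $J=C(\eta)/\sqrt{d\lambda}$, even without fields. So on good expanders, edge-dependent couplings cost a power of $d$.

The main ingredient is a family of bounded-degree expanders with signed edges. The largest signed eigenvalue has order $\sqrt{d\lambda}$, and its multiplicity is polynomial in the number of vertices. Noise graphs on the cube and the short code [3] exhibit a similar square-root relation, but with subpolynomial multiplicity. Our graphs are derived from Morgenstern's [16, 17]. The signs imitate theta functions of weight $1/2$, whose Laplace eigenvalue $3/16$ lies below the value $1/4$ in Selberg's conjecture. We tune the system to its critical point and encode a clique problem in the quartic term of its free energy.

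The matching algorithm is a short combination of known ideas. We bound the number of large signed eigenvalues by the tensoring argument of [2, 4], which is used for a closely related comparison in [1], and then apply [14].

Section 2 fixes the notation. Section 3 proves the lower bound, Section 4 gives the algorithm, and Section 5 lists what remains open.

## 2. Notations and Definitions

For a regular graph $G$, let $\lambda(G)$ be the norm of its adjacency matrix on the vectors of sum zero. A *$(d,\lambda)$-graph* is a simple $d$-regular graph with $\lambda(G)\le\lambda$. A *signing* is a symmetric matrix with entries $\pm1$ on the edges and $0$ elsewhere. We write $D(\cdot\|\cdot)$ for relative entropy, $\omega(H)$ for the clique number, and $x^A=\prod_{u\in A}x_u$. "With high probability" means with probability $1-o(1)$.

**Definition 1.** A two-state spin system on $G=(V,E)$, $|V|=n$, is given by real functions $\beta_{uv}$ and $h_u$. Its partition function is
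$$Z=\sum_{\sigma\in\{\pm1\}^V}\exp\Big(\sum_{uv\in E}\beta_{uv}(\sigma_u,\sigma_v)+\sum_{u\in V}h_u(\sigma_u)\Big).$$
The *coupling* $J_{uv}$ is the coefficient of $\sigma_u\sigma_v$ in $\beta_{uv}$. The system has *strength at most $J$* if all $|J_{uv}|\le J$. It has *zero field* if $\beta_{uv}=J_{uv}\sigma_u\sigma_v$ and $h_u=0$.

**Definition 2.** (FPRAS) An FPRAS returns, with probability at least $3/4$, a number within a factor $e^{\epsilon}$ of $Z$. Its running time is polynomial in the input size and $1/\epsilon$.

The reduction passes through systems that also have four-spin interactions.

**Definition 3.** (Factor System) A factor system consists of $n_1$ variables and a list of factors. A factor $f$ is a set of two or four variables with a weight $\theta_f\in[-\frac12,\frac12]$. We put
$$\bar Z=2^{-n_1}\sum_\sigma\prod_f(1+\theta_f\sigma^f).$$
A *random $N$-lift* has $N$ copies of each variable, called its *fibre*, and $N$ copies of each factor. For every $u\in f$, the copies of $f$ are attached to those of $u$ by an independent uniform bijection. Graphs are lifted by regarding their edges as factors, and signs are inherited.

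**Definition 4.** (Bethe Function) Let
$$I(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x).$$
Let $\nu_f$ be the distribution $2^{-|f|}(1+\theta_f\sigma^f)$ on $\{\pm1\}^f$. For $m\in[-1,1]^{n_1}$ set
$$\Phi_f(m)=\sum_{u\in f}I(m_u)-\min_{\pi}D(\pi\|\nu_f),\qquad 
\mathcal F(m)=\frac1{n_1}\Big(\sum_f\Phi_f(m)-\sum_uI(m_u)\Big),$$
where $\pi$ ranges over distributions on $\{\pm1\}^f$ with means $(m_u)_{u\in f}$.

The Taylor coefficients of $I$ are nonnegative and sum to $\log2$. Hence
$$0\le I(x)-\frac{x^2}2-\frac{x^4}{12}\le x^6\qquad(|x|\le1).\tag{1}$$

## 3. Hardness on Expanders

The main result is the following.

**Theorem 1.** *For every $\eta\in(0,1]$ there are $C$ and $d_0$ with the following property. Fix $d\ge d_0$, $(2+\eta)\sqrt d\le\lambda\le d$, $\epsilon>0$ and*
$$J\ge\frac{C}{\sqrt{d\lambda}}.$$
*Unless NP = RP, no randomized polynomial-time algorithm approximates $Z$ within a factor $\exp(n^{1-\epsilon})$, with probability at least $3/4$, for all zero-field systems of strength at most $J$ on $(d,\lambda)$-graphs with $n$ vertices.*

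The proof needs five lemmas. The first constructs the signed graphs.

**Lemma 1.** *Let $q\equiv1\pmod4$ be prime, let $s,M\ge1$ be integers, and put $\Delta=s(q^2-1)$. In time polynomial in $sq^M$ one can construct a $(\Delta,3sq)$-graph $Y$ with at most $sq^{6M}$ vertices and a signing $S$ such that:*

*(a) the largest eigenvalue $\mu$ of $S$ satisfies $\mu\ge\Delta/\sqrt q$;*

*(b) its eigenspace $K$ has dimension at least $(q^{2M}-1)/2$, and the orthogonal projection onto $K$ has constant diagonal.*

**Proof.** It suffices to treat $s=1$. For general $s$, tensor the adjacency matrix and the signing with the $s\times s$ all-ones matrix.

*The graph.* Choose an irreducible $p\in\mathbb F_q[t]$ of degree $2M$. Put $F=\mathbb F_q[t]/(p)$ and
$$\mathcal G=SL_2(F),\qquad\Gamma_0=SL_2(\mathbb F_q),\qquad T_b=\begin{pmatrix}1&b\\0&1\end{pmatrix},$$
$$\Gamma_1=\left\{\begin{pmatrix}a&b+ct\\0&a^{-1}\end{pmatrix}:a\in\mathbb F_q^*,\ b,c\in\mathbb F_q\right\}.$$
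Call the cosets $g\Gamma_0$ *points* and the cosets $g\Gamma_1$ *lines*. A point lies on a line if the cosets intersect. Every point lies on $q+1$ lines. The line $g\Gamma_1$ contains the $q$ points $gT_{ct}\Gamma_0$, $c\in\mathbb F_q$.

Two points share at most one line. By symmetry it is enough to consider $\Gamma_0$ and $T_{ct}\Gamma_0$ with $c\ne0$. If both lie on $h\Gamma_1$ with $h\in\Gamma_0$, then $T_{ct}h'=hT_{c't}$ for some $h'\in\Gamma_0$ and $c'\in\mathbb F_q$. Comparing the coefficients of $1$ and $t$ gives $h'=h$ and $cE_{12}h=c'hE_{12}$, where $E_{12}$ is the matrix unit. So $h$ is upper triangular and $h\Gamma_1=\Gamma_1$.

Let $Y$ join distinct collinear points. It is simple and $(q^2-1)$-regular. Its adjacency matrix is $\mathcal I\mathcal I^T-(q+1)\mathrm{Id}$, where $\mathcal I$ is the point-line incidence matrix.

*Expansion.* We use two known facts about the action of $SL_2(\mathbb F_q[t])$ on the $(q+1)$-regular Bruhat–Tits tree $\mathcal T$ of $\mathbb F_q((1/t))$.

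- A ray is a fundamental domain, and its first two vertices have stabilizers $\Gamma_0$ and $\Gamma_1$ [21, II.1.6].
- Let $\Gamma$ be a congruence subgroup, and give each vertex of $\Gamma\backslash\mathcal T$ the mass $1/|\text{stabilizer}|$. The adjacency operator has norm at most $2\sqrt q$ on the $L^2$ functions orthogonal to the indicators of the two sides of the bipartition. This is Drinfeld's theorem [7] in the form of Ramanujan diagrams [16].

Take $\Gamma$ to be the kernel of the reduction onto $\mathcal G$. It meets $\Gamma_0$ and $\Gamma_1$ trivially. Hence the first two levels of $\Gamma\backslash\mathcal T$ form our incidence graph, with all masses equal to one, and every neighbour of a point is a line.

Extend a function $\phi$ of sum zero on the points by zero to the other levels. The second fact gives $\|\mathcal I^T\phi\|\le2\sqrt q\|\phi\|$. The nontrivial eigenvalues of $Y$ therefore lie in $[-q-1,\,3q-1]$.

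*The signing.* Let $\ell(x)$ be the coefficient of $t^{2M-1}$ in the reduced representative of $x\in F$, and put $\psi(x)=e^{2\pi i\ell(x)/q}$. The Weil representation [12] is a unitary representation $R$ of $\mathcal G$ on $\mathbb C^F$ with the following properties. The operator $R(T_b)$ is multiplication by $\psi(bx^2)$. For $w_0=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, the operator $R(w_0)$ is a scalar multiple of the Fourier transform with kernel $\psi(2xy)$.

Let $U\subset F$ consist of the polynomials of degree less than $M$, and put $\phi_0=\mathbf 1_U/\sqrt{|U|}$. The nondegenerate form $\ell(xy)$ vanishes on $U\times U$, and $U$ has half the dimension of $F$. So $U$ is its own orthogonal complement. It follows that $\phi_0$ is an eigenvector of $R(w_0)$ and is fixed by $R(T_b)$ for $b\in\mathbb F_q$.

The elements $T_b$ and $w_0T_bw_0^{-1}$ with $b\in\mathbb F_q$ generate $\Gamma_0$, so $\Gamma_0$ fixes $\phi_0$. Each point $x=g\Gamma_0$ thus has a well-defined unit vector $\phi_x=R(g)\phi_0$.

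If $y\in U$ has coefficient $a$ at $t^{M-1}$, then $\ell(cty^2)=ca^2$. For $c\in\mathbb F_q^*$, the quadratic Gauss sum gives
$$\langle\phi_0,R(T_{ct})\phi_0\rangle=\frac1q\sum_{a\in\mathbb F_q}e^{2\pi ica^2/q}=\Big(\frac cq\Big)\frac1{\sqrt q}.$$
Hence $S_{xy}=\sqrt q\,\langle\phi_x,\phi_y\rangle$, for $xy\in E(Y)$, defines a $\mathcal G$-invariant signing. Let $P$ be the Gram matrix of the vectors $\phi_x$. It is positive semidefinite and $\operatorname{tr}(SP)=(\Delta/\sqrt q)\operatorname{tr}P$. This proves (a).

The Legendre symbols sum to zero, so $S$ annihilates the constants. Therefore $K$ is a representation of $\mathcal G$ without nonzero fixed vectors. By the character table of $SL_2(F)$, every nontrivial irreducible representation has dimension at least $(|F|-1)/2$. The projection onto $K$ commutes with a transitive group, so its diagonal is constant. $\Box$

Let $\Phi_f^{(j)}$ denote the homogeneous part of degree $j$ in the Taylor series of $\Phi_f$ at $m=0$.

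**Lemma 2.** *For a pair $f=\{u,v\}$,*
$$\Phi_f^{(2)}=\frac{\theta_fm_um_v-\theta_f^2(m_u^2+m_v^2)/2}{1-\theta_f^2}.\tag{2}$$
*For a quadruple, $\Phi_f^{(2)}=0$ and $\Phi_f^{(4)}=\theta_fm^f$. Put $e_f=\theta_f^2$ for pairs and $e_f=|\theta_f|$ for quadruples. There is an absolute constant $C_0$ such that the coefficients of $\Phi_f^{(4)}$ are at most $C_0e_f$ in absolute value and, on the whole cube,*
$$|\Phi_f-\Phi_f^{(2)}|\le C_0e_f\sum_{u\in f}m_u^4,\qquad|\Phi_f-\Phi_f^{(2)}-\Phi_f^{(4)}|\le C_0\sum_{u\in f}m_u^6.$$

**Proof.** In the open cube, the minimum in Definition 4 is the Legendre transform of
$$\Lambda(y)=\sum_{u\in f}\log\cosh y_u+\log\Big(1+\theta_f\prod_{u\in f}\tanh y_u\Big).$$
The Hessian of $\Lambda$ is positive definite. So $\Phi_f$ and the minimizing $\pi$ are jointly analytic in $(m,\theta_f)$ there. Also $\Phi_f$ is even in $m$ and vanishes at $m=0$.

The quadratic part of the transform is obtained by inverting the covariance matrix of $\nu_f$, which gives (2). For a quadruple, $\Lambda=|y|^2/2+\Lambda^{(4)}(y)+O(|y|^6)$. Its transform is $|m|^2/2-\Lambda^{(4)}(m)+O(|m|^6)$, which gives the other two formulas.

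Let $\pi_m$ be the product distribution with means $m$. Then
$$\Phi_f=\max_\pi\big[\mathbb E_\pi\log(1+\theta_f\sigma^f)-D(\pi\|\pi_m)\big].$$
Taking $\pi=\pi_m$ gives $\Phi_f\ge\theta_fm^f-\theta_f^2$. By Pinsker's inequality, $|\mathbb E_\pi\sigma^f-m^f|\le\sqrt{2D(\pi\|\pi_m)}$, so $\Phi_f\le\theta_fm^f+\theta_f^2/2$.

Thus $\Phi_f=\theta_fm^f+\theta_f^2\Psi(m,\theta_f)$, where $|\Psi|\le1$ and $\Psi$ is jointly analytic in the open cube. The estimates follow from Taylor's theorem for $\Psi$ when $\max_{u\in f}|m_u|\le1/2$, and from boundedness otherwise. $\Box$

The next lemma turns the maximum of $\mathcal F$ into a partition function. Its first-moment part is Vontobel's interpretation of the Bethe function [23].

**Lemma 3.** *Consider factor systems with $n_1\to\infty$ in which each variable $u$ lies in a bounded number of factors and $\sum_{f\ni u}\theta_f^2\le1/4$. Suppose that $\mathcal F$ has a maximizer with $\max_u|m_u|=o(1)$. If $N\ge n_1$ is a multiple of $16$, then with high probability a random $N$-lift satisfies*
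$$\frac{\log\bar Z}{n_1N}=\max\mathcal F+O(N^{-1/3}).$$

**Proof.** The *type* $\pi$ of a configuration lists its empirical distributions $\pi_u$ on the fibres and $\pi_f$ on the copies of each factor. There are $N^{O(n_1)}$ types. Let $Z_\pi$ be the contribution of type $\pi$ to $\bar Z$. In terms of multinomial coefficients,
$$\mathbb EZ_\pi=2^{-n_1N}\prod_u\binom N{N\pi_u}\prod_f\frac{\binom N{N\pi_f}\exp\big(N\mathbb E_{\pi_f}\log(1+\theta_f\sigma^f)\big)}{\prod_{u\in f}\binom N{N\pi_u}}.$$
By Stirling's formula this equals $\exp(N\mathcal B(\pi)+O(n_1\log N))$, where $m_u$ is the mean of $\pi_u$ and
$$\mathcal B(\pi)=\sum_f\Big(\sum_{u\in f}I(m_u)-D(\pi_f\|\nu_f)\Big)-\sum_uI(m_u)\le n_1\mathcal F(m).$$
Markov's inequality gives the upper bound.

For the lower bound, take the given maximizer and its optimal distributions, which satisfy $\pi_f=\nu_f+o(1)$. Round each moment $\mathbb E_{\pi_f}\sigma^A$, $A\neq\emptyset$, down to a multiple of $16/N$. The entries of $\nu_f$ are bounded away from zero, so the result is a type $\pi$ with $\mathcal B(\pi)=n_1\max\mathcal F-O(n_1/N)$.

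A pair of configurations of type $\pi$ has a joint type $\rho$, in which $\rho_u$ and $\rho_f$ couple two copies of $\pi_u$ and of $\pi_f$. Put
$$D_u=D(\rho_u\|\pi_u\otimes\pi_u),\qquad D_f=D(\rho_f\|\pi_f\otimes\pi_f).$$
The same count shows that $\rho$ contributes $\exp(2N\mathcal B(\pi)-N\mathcal E+O(n_1\log N))$ to $\mathbb EZ_\pi^2$, where
$$\mathcal E=\sum_uD_u+\sum_f\Big(D_f-\sum_{u\in f}D_u\Big).$$
We show that $\mathcal E\ge0$.

Let $\hat\sigma_u=(\sigma_u-m_u)/\sqrt{1-m_u^2}$. The density of $\rho_u$ with respect to $\pi_u\otimes\pi_u$ is $1+\gamma_u\hat\sigma_u\hat\sigma_u'$ for some $|\gamma_u|\le1$. Pinsker's inequality gives $D_u\ge\gamma_u^2(1-m_u^2)^2/2$. Use the product of these densities as a test function in the variational formula for $D_f$. This yields
$$D_f-\sum_{u\in f}D_u\ge-\log\Big(1+\sum_{A\subseteq f,\ |A|\ge2}\gamma^A(\mathbb E_{\pi_f}\hat\sigma^A)^2\Big).$$
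Here $\mathbb E_{\pi_f}\hat\sigma^A$ equals $\theta_f+o(1)$ if $A=f$, and $o(1)$ otherwise. Also $|\gamma^A|\le\frac12\sum_{u\in A}\gamma_u^2$. Hence
$$\mathcal E\ge\sum_u\frac{\gamma_u^2}2\Big(1-\sum_{f\ni u}\theta_f^2-o(1)\Big)\ge0.$$

By the Paley–Zygmund inequality, $\bar Z\ge\frac12\mathbb EZ_\pi$ with probability at least $e^{-O(n_1\log N)}$. A transposition in one of the bijections changes $\log\bar Z$ by $O(1)$. Azuma's inequality therefore gives
$$\Pr\big(|\log\bar Z-\mathbb E\log\bar Z|>x\big)\le2e^{-\Omega(x^2/(n_1N))}.$$
Comparing the two bounds shows that $\mathbb E\log\bar Z\ge N\mathcal B(\pi)-O(n_1\sqrt{N\log N})$. A second use of the concentration bound finishes the proof. $\Box$

We also need lifts to preserve expansion when the base graph grows.

**Lemma 4** ([6]). *Fix $\Delta\ge3$. Let $S$ be a signing of a simple $\Delta$-regular graph on $n_0$ vertices. With probability $1-O(n_0^{10}/N)$, its random $N$-lift has norm at most $2\sqrt{\Delta-1}+1$ on the vectors that sum to zero on every fibre.*

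This is a weakened special case of the quantitative strong convergence theorem of Chen, Garza-Vargas, Tropp and van Handel. The lifted matrix is a polynomial of degree one in independent permutation matrices, with $n_0\times n_0$ coefficients. Its norm is at most $\Delta$ in every unitary representation of the free group, and is $2\sqrt{\Delta-1}$ in the regular representation.

Put $q_0=\max(37,240C_0)$. In the next lemma, $q$ and $s$ are fixed and $k\to\infty$.

**Lemma 5.** *Let $q\ge q_0$, $s$ and $\Delta$ be as in Lemma 1. Given a graph $H$ on $k$ vertices, one can construct in randomized polynomial time a number $c\in[\frac18,\frac38]$ and a factor system with $n_1\ge k^6$ variables such that, with high probability:*

*(a) The factors are of three kinds. The main pairs form a $(\Delta,3sq)$-graph and have weights $\pm\theta$, where $\theta\le2\sqrt q/\Delta$. The remaining factors are a family of disjoint pairs and a family of disjoint quadruples, all with weights $o(1)$.*

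*(b) Every maximizer of $\mathcal F$ has $\max_u|m_u|=o(1)$.*

*(c) $\max\mathcal F=n_1^{-36}/(4\kappa)$, where*
$$\kappa=c-k^{-3}\Big(1-\frac1{\omega(H)}\Big)+O(k^{-6}).$$

**Proof.** We proceed in four steps.

**Step 1. A critical system.** Apply Lemma 1 with the least $M$ for which $(q^{2M}-1)/2\ge k^{22}$. Then $Y$ has $n_0=k^{O(1)}$ vertices, $r=\dim K\ge k^{22}$, and $\mu\ge6\sqrt\Delta$.

Let $(Y_1,S_1)$ be a random $4n_0^{11}$-lift of $(Y,S)$, so that $n_1=4n_0^{12}$. With high probability the conclusion of Lemma 4 holds both for $S$ and for the all-positive signing. In particular $\lambda(Y_1)\le3sq$.

We identify functions on $Y$ with functions on $Y_1$ that are constant on fibres. On both graphs, $\|m\|^2$ denotes the *average* of $m_u^2$, and $(\cdot,\cdot)$ is the corresponding inner product.

Let $\theta$ be the smaller root of
$$1+(\Delta-1)\theta^2=\mu\theta.$$
Then $1/\mu\le\theta\le2/\mu$ and $\Delta\theta^2\le5/q$. Give each edge $uv$ of $Y_1$ the weight $\theta(S_1)_{uv}$. By (2), the quadratic part of the Bethe function of these main pairs is
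$$-\frac{\theta}{2(1-\theta^2)}\big(m,(\mu-S_1)m\big).\tag{3}$$
Denote its quartic part by $-Q_0(m)$. Since $C_0\Delta\theta^2\le1/48$, Lemma 2 shows that $Q_0(m)$ lies between $\frac1{24}$ and $\frac18$ times the average of $m_u^4$.

**Step 2. A subspace on which $Q_0$ is nearly radial.** Evaluating an orthonormal basis of $K$ at each vertex and rescaling gives vectors $\zeta_x\in\mathbb R^r$. By Lemma 1(b) we may take them all to be unit vectors, and then
$$n_0^{-2}\sum_{x,y}\langle\zeta_x,\zeta_y\rangle^2=1/r.$$
Let $\Xi$ be a $k\times r$ matrix of independent standard Gaussians, and put $g_x=\Xi\zeta_x$. Define $L:\mathbb R^k\to K$ by $(Lw)_x=\langle g_x,w\rangle$. Then
$$\mathbb E\|Lw\|^2=|w|^2,\qquad\mathbb EQ_0(Lw)=c|w|^4,$$
where $c\in[\frac18,\frac38]$ can be computed from Wick's formula.

Consider a coefficient of either polynomial $\|Lw\|^2$ or $Q_0(Lw)$. It is an average over edges $xy$ of $Y$ of $O(1)$ monomials in $g_x,g_y$, of degree two or four, with bounded coefficients. In Wick's formula for the covariance of two such monomials, each surviving pairing has at least two pairs that join them. For edges $e,e'$ the covariance is therefore $O(\sum_{x\in e,\,y\in e'}\langle\zeta_x,\zeta_y\rangle^2)$. Since $Y$ is regular, every coefficient has variance $O(1/r)$.

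The absolute deviations of all coefficients have expected sum $O(k^4/\sqrt r)=O(k^{-7})$. With high probability this sum is at most $k^{-6}$, and all coordinates satisfy $|g_{x,i}|\le\log k$.

Put $\Sigma=n_0^{-1}\sum_xg_xg_x^T=\mathrm{Id}+O(k^{-6})$ and replace each $g_x$ by $\Sigma^{-1/2}g_x$. Now
$$\frac1{n_0}\sum_xg_xg_x^T=\mathrm{Id},\qquad|g_{x,i}|\le2\log k,\qquad Q_0(Lw)=(c+O(k^{-6}))|w|^4.\tag{4}$$
Thus $L$ is an isometry onto a subspace $W\subseteq K$.

**Step 3. The remaining factors.** Partition $V(Y_1)$ into ordered quadruples so that exactly $n_0^8$ of them lie over each $(x_1,x_2,x_3,x_4)\in V(Y)^4$. This uses exactly $4n_0^{11}$ vertices from each fibre. Give such a quadruple the weight
$$4k^{-3}\sum_{i\sim j}g_{x_1,i}\,g_{x_2,i}\,g_{x_3,j}\,g_{x_4,j}=O(k^{-1}\log^4k),$$
where the sum is over ordered adjacent pairs of $H$.

By Lemma 2 these factors leave the quadratic part unchanged. By (4) they change the quartic part to $-Q$, where
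$$Q(Lw)=Q_0(Lw)-k^{-3}\sum_{i\sim j}w_i^2w_j^2.$$
The Motzkin–Straus theorem [18] states that $\max_{|w|=1}\sum_{i\sim j}w_i^2w_j^2=1-1/\omega(H)$. Hence
$$\kappa_0:=\min_{a\in W,\ \|a\|=1}Q(a)=c-k^{-3}\big(1-1/\omega(H)\big)+O(k^{-6}).\tag{5}$$

Next put $\xi=n_1^{-6}$. Decompose each $m$ orthogonally as $a+b+z$, where $a\in W$, $b$ is constant on fibres, and $z$ sums to zero on every fibre. Let $B$ be the symmetric $n_0\times n_0$ matrix for which
$$\sum_{x,y}B_{xy}(a+b)_x(a+b)_y=\xi^3\|a\|^2-\xi^2\|b\|^2.$$
Its entries satisfy $|B_{xy}|\le\xi^2$. For each ordered pair $(x,y)$, add one pair factor of weight $n_1B_{xy}$ between the fibres of $x$ and $y$. Choose these pairs to be disjoint. This completes the construction and proves (a).

**Step 4. The maximum.** Let $\mathcal F_2$ be the quadratic part of the resulting function $\mathcal F$. By (2), the added pairs contribute
$$\xi^3\|a\|^2-\xi^2\|b\|^2+O(n_1\xi^2\|z\|\|m\|)+O(n_1^2\xi^4\|m\|^2).$$
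The form (3) vanishes on $W$. It is at most $-\|z\|^2/4$, because $\theta\mu\ge1$ and $2\sqrt{\Delta-1}+1\le\mu/2$. The mixed error term above is at most $\|z\|^2/8+O(n_1^2\xi^4\|m\|^2)$. Therefore
$$\mathcal F_2(m)\le\big(\xi^3+O(n_1^2\xi^4)\big)\|a\|^2-\tfrac12\xi^2\|m-a\|^2,\tag{6}$$
and $\mathcal F_2(a)=(\xi^3+O(n_1^2\xi^4))\|a\|^2$ for $a\in W$.

By (1) and Lemma 2, on the whole cube we have
$$\mathcal F(m)\le\mathcal F_2(m)-\tfrac1{24}\|m\|^4,\tag{7}$$
$$\mathcal F(m)=\mathcal F_2(m)-Q(m)+O\big(n_1^3\xi^4\|m\|^4+n_1^2\|m\|^6\big).\tag{8}$$
In (8) we used $\max_u|m_u|\le\sqrt{n_1}\|m\|$. The first error term there accounts for the quartic parts of the added pairs.

A maximizer has $\mathcal F(m)\ge\mathcal F(0)=0$. So (6) and (7) give
$$\|m\|^2\le48\xi^3,\qquad\|m-a\|\le2\sqrt\xi\,\|a\|.$$
This proves (b). It also gives $|Q(m)-Q(a)|=O(n_1^2\xi^{13/2})$. From (6) and (8),
$$\max\mathcal F\le\max_{a\in W}\big(\xi^3\|a\|^2-Q(a)\big)+O(n_1^2\xi^{13/2})=\xi^6\Big(\frac1{4\kappa_0}+O(1/n_1)\Big).$$
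For the reverse inequality, evaluate (8) in a minimizing direction of (5), with $\|a\|^2=\xi^3/(2\kappa_0)$. This point lies in the cube. Since $n_1\ge k^6$, (c) follows. $\Box$

**Proof of Theorem 1.** We may assume $\epsilon\le1/3$.

*Parameters.* Put $y=\max(q_0,\eta d/(48\lambda))$. Choose a prime $q\equiv1\pmod4$ in $[y,2y]$; such a prime exists for every $y\ge7$. Put
$$s=\Big\lfloor\min\Big(\frac{\eta\lambda}{24q},\frac d{4q^2}\Big)\Big\rfloor,\qquad\Delta=s(q^2-1).$$
Since $\lambda\ge2\sqrt d$, we have $s\ge1$ when $d_0$ is large. Up to factors depending only on $\eta$, the prime $q$ is $d/\lambda$ and $s$ is $\lambda^2/d$. Hence, for a suitable $C=C(\eta)$,
$$3\sqrt q/\Delta\le C/\sqrt{d\lambda}\le J.$$

Given $H$, construct the system of Lemma 5 and take a random $N$-lift with $N=16n_1^{\lceil40/\epsilon\rceil}$. The hypotheses of Lemma 3 hold, since $\Delta\theta^2\le5/37$. So with high probability
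$$\frac{\log\bar Z}{n_1N}=n_1^{-36}\Big(\frac1{4\kappa}+O(1/n_1)\Big).\tag{9}$$
By Lemma 4, with high probability the main pairs of the lift form a $(\Delta,3sq)$-graph $Y_2$.

*Removing the quadruples.* Join a new spin to $\sigma_1,\dots,\sigma_4$ with couplings $\alpha$. Summing over the new spin gives
$$2\cosh\Big(\alpha\sum_i\sigma_i\Big)=\exp\Big(c_0+c_2\sum_{i<j}\sigma_i\sigma_j+c_4\sigma_1\sigma_2\sigma_3\sigma_4\Big),$$
where
$$c_2=\tfrac18\log\cosh4\alpha,\qquad c_4=c_2-\tfrac12\log\cosh2\alpha=-2\alpha^4+O(\alpha^6).$$
Six edges with coupling $-c_2$ cancel the pair terms. Reversing the signs of the gadget's edges at $\sigma_1$ reverses the sign of $c_4$. So every quadruple of weight $o(1)$ is realized, up to a known factor, with couplings $o(1)$.

A pair of weight $\theta_f$ is realized by the coupling $\operatorname{artanh}\theta_f$. Couplings on coinciding edges are added. For large $k$, the result is a zero-field system of strength at most $\operatorname{artanh}\theta+o(1)\le3\sqrt q/\Delta$. Its partition function is a known multiple of $\bar Z$.

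*Completing the graph.* All further edges get coupling zero. Give each vertex of $Y_2$ a twin, by tensoring its adjacency matrix with the $2\times2$ all-ones matrix. This is a $(2\Delta,6sq)$-graph on $n=2n_1N$ vertices that contains $Y_2$. Use distinct twins as the new spins of the gadgets. The gadgets and the added pairs raise each degree by at most $5$.

Add edges to make every degree $2\Delta+6$. This can be done while keeping the graph simple. First pair the missing half-edges arbitrarily. While an added edge $uv$ is a loop or is repeated, choose an added edge $u'v'$ at distance at least three from it, and replace the two by $uu'$ and $vv'$. Such an edge exists for large $n$, since the degrees are bounded and every vertex meets an added edge. Each step lowers the number of loops and repetitions. The resulting graph is a $(2\Delta+6,\,6sq+6)$-graph.

Finally, sample a random $(d-2\Delta-6)$-regular graph on $n$ vertices. Its degree is at least $d/2-6\ge3$. By Friedman's theorem [8], with high probability its nontrivial eigenvalues have absolute value at most $2\sqrt d$. The exchange argument of Sauer and Spencer [20] places any two graphs edge-disjointly in polynomial time when twice the product of their maximum degrees is less than $n$. The union $G$ is simple and $d$-regular. For large $d_0$,
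$$\lambda(G)\le2\sqrt d+6sq+6\le2\sqrt d+\eta\lambda/3\le\lambda.$$

*Recovering the clique number.* An additive error $n^{1-\epsilon}$ in $\log Z$ changes the left side of (9) by $O(N^{-\epsilon})=O(n_1^{-40})$. The assumed algorithm therefore determines $\kappa$ up to $O(k^{-6})$. Distinct clique numbers give values of $k^{-3}(1-1/\omega(H))$ that differ by at least $k^{-5}$. Since $c$ is known, we recover $\omega(H)$ with probability $3/4-o(1)$.

All sizes are polynomial in $k$. The eigenspace $K$ belongs to an integer matrix, so it can be computed to polynomially many bits in polynomial time, as can the other real numbers used. Rounding each coupling to accuracy $n^{-3}$ changes $\log Z$ by $o(1)$. Thus NP $\subseteq$ BPP, which implies NP = RP. $\Box$

*Remark.* Step 2 of Lemma 5 is an elementary instance of Dvoretzky's phenomenon for a quartic form. The use of [18] to prove hardness of polynomial optimization on a sphere is standard; see [19].

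## 4. Approximating the Partition Function

We now show that the order $1/\sqrt{d\lambda}$ in Theorem 1 cannot be lowered. The next lemma adapts the tensoring argument of [2, 4]; compare [1].

**Lemma 6.** *Let $X$ be a symmetric matrix supported on the edges of a $(d,\lambda)$-graph, with entries in $[-1,1]$. If $X$ has $r\ge1$ eigenvalues that are at least $\mu>0$, then*
$$\mu^2\le d\lambda+d^2/r.$$

**Proof.** Let $A$ be the adjacency matrix. Let $\zeta_u\in\mathbb R^r$ be the rows of a matrix whose columns are $r$ corresponding orthonormal eigenvectors. Then $\sum_u\zeta_u\zeta_u^T=\mathrm{Id}$. Put $z_u=\zeta_u\otimes\zeta_u/|\zeta_u|$, with $z_u=0$ if $\zeta_u=0$. By the Cauchy–Schwarz inequality,
$$(r\mu)^2\le\Big(\sum_{u,v}A_{uv}|\langle\zeta_u,\zeta_v\rangle|\Big)^2\le\Big(\sum_{u,v}A_{uv}|\zeta_u||\zeta_v|\Big)\Big(\sum_{u,v}A_{uv}\langle z_u,z_v\rangle\Big).$$
The first factor is at most $dr$. By expansion, the second is at most $\lambda r+\frac dn|\sum_uz_u|^2$. Summing over nonzero rows, the arithmetic-geometric mean inequality gives
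$$\Big|\sum_uz_u\Big|^2=\sum_{u,v}\frac{\langle\zeta_u,\zeta_v\rangle^2}{|\zeta_u||\zeta_v|}\le\sum_{u,v}\frac{\langle\zeta_u,\zeta_v\rangle^2}{|\zeta_u|^2}\le n.$$
Hence $(r\mu)^2\le dr(\lambda r+d)$. $\Box$

We use Theorem 1.1 of Koehler, Lee and Risteski [14]. Let $c>1$. Suppose that a symmetric matrix $X$ has $r_+$ eigenvalues above $1-1/c$, and that its negative eigenvalues sum to $-\tau$. For every $h$, their algorithm approximates
$$\sum_\sigma\exp\big(\tfrac12\sigma^TX\sigma+h\cdot\sigma\big)$$
within a factor $e^\epsilon$, with probability at least $1-e^{-n}$. It runs in time $O\big((\|X\|n)^{O(r_++1)}e^{O(c\tau)}\epsilon^{-2}\big)$.

When $2J\sqrt{d\lambda}<1$, fix a number $\mu>\sqrt{d\lambda}$ with $2J\mu<1$.

**Algorithm for $Z$ on a $(d,\lambda)$-graph**

**Input:** a two-state spin system of strength at most $J$, and $\epsilon\in(0,1)$.

**Output:** an estimate of $Z$.

- Step 1. Write the exponent in Definition 1 as $b_0+h\cdot\sigma+\frac12\sigma^T\mathbf J\sigma$, where $\mathbf J=(J_{uv})$.
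- Step 2. Run the algorithm of [14] with $X=\mathbf J+J\mu\,\mathrm{Id}$ and $c=1/(1-2J\mu)$.
- Step 3. Multiply its output by $\exp(b_0-J\mu n/2)$.

**Theorem 2.** *Fix $d$, $\lambda>0$ and $0<J<1/(2\sqrt{d\lambda})$. The algorithm is an FPRAS for all two-state spin systems of strength at most $J$ on $(d,\lambda)$-graphs, with arbitrary external fields.*

**Proof.** Apply Lemma 6 to $\mathbf J/J$ and to $-\mathbf J/J$. Each has at most $r_0=d^2/(\mu^2-d\lambda)$ eigenvalues above $\mu$. So $X$ has at most $r_0$ eigenvalues above $2J\mu=1-1/c$. It also has at most $r_0$ negative eigenvalues, each at least $-Jd$. Thus $c$, $r_+$, $\tau$ and $\|X\|$ are bounded independently of $n$, and Step 2 takes polynomial time. The diagonal shift multiplies the sum by exactly $e^{J\mu n/2}$, which Step 3 removes. $\Box$

## 5. Conclusions and Discussions

For large $d$ and $\lambda\ge(2+\eta)\sqrt d$, expansion enlarges the tractable range of [25] by a factor of order $\sqrt{d/\lambda}$, and by no more unless NP = RP. At $\lambda=(2+\eta)\sqrt d$ the threshold has order $d^{-3/4}$. This lies strictly between the order $d^{-1}$ for general graphs and the order $d^{-1/2}$ that [14] reaches for uniform couplings on the same expanders.

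We have not determined the leading constant. The lower bound does not cover small degrees or graphs that meet the exact Ramanujan bound $2\sqrt{d-1}$. Its instances use couplings of several sizes, including zero, so the case where every coupling equals $+J$ or $-J$ is also left open. Finally, the algorithm of Theorem 2 is randomized, and it would be interesting to match it with a deterministic one.
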